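# Minimax-Optimal Calibration Bounds for Closed-Form Pruning Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot structured pruning methods such as CORP (Zhang and Yang, 2026) fit a ridge regression on $N$ calibration samples and fold it into the kept weights. The guarantee given for CORP pays twice the best achievable error, a dimension-dependent sampling term, and a term linear in the calibration–test shift. We determine the minimax rate of this problem for both MLP and attention pruning. For condition number $\kappa$, removed signal energy at most $Y$, and relative shift $\gamma\le1$, the optimal excess error at confidence $1-\delta$ is
$$\Theta\big(Y\min\{1,\ \kappa\log(1/\delta)/N+\gamma^2\}\big).$$
CORP's ridge compensator attains it once $N\gtrsim\kappa\log(1/\delta)$. Standard deviation bounds for ridge regression need an additional logarithm of the dimension, because they require the sample covariance to concentrate. We show that ridge regression is close to its linearization even when the sample covariance is singular. A variant of the compensator also attains the optimal dependence on the irreducible error.

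## 1 Introduction

Removing channels from a Transformer layer deletes part of its output. CORP predicts the deleted part from the kept channels by ridge regression and absorbs the predictor into the weights. The predictor is fitted once, on a small sample, and is then used on data that may follow another distribution.

The main theoretical result of Zhang and Yang (2026, Propositions C.1.3 and C.2.3), given with proof sketches, bounds the resulting test error $\mathcal E_t$. Consider an MLP with activations bounded by $R$, kept set $S$, removed weights $W_P$, and smallest kept eigenvalue at least $\sigma$. Their bound is
$$\mathcal E_t\le 2J_t^\star+C_1\|W_P\|_F^2\frac{R^4|S|}{\sigma^2N}\log\frac{|S|}{\delta}+C_2\|W_P\|_F^2\big(\|\Delta\Sigma\|_{\rm op}+\|\Delta\mu\|^2\big).\tag{1}$$
Here $J_t^\star$ is the best test error for the mask, and $\Delta\Sigma,\Delta\mu$ are the changes in covariance and mean. The sketch absorbs powers of $R$ and $\sigma$ into the constants, and $C_2$ cannot be absolute (Appendix C).

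We prove that the same estimator, with ridge coefficient $16R^2/N$ and $N\ge CR^2\log(e/\delta)/\sigma$, satisfies
$$\mathcal E_t\le J_t^\star+C\|W_P\|_{\rm op}^2R^2\left(\frac{R^2\log(e/\delta)}{\sigma N}+\frac{\|\Delta\Sigma\|_{\rm op}^2}{\sigma^2}+\frac{\|\Delta\mu\|^2}{\sigma}\right)\tag{2}$$
with probability $1-\delta$, for an absolute constant $C$. The leading factor is one and the covariance shift enters quadratically. At $R=1$, the sampling term is smaller by a factor of order at least $|S|/\sigma$.

Our contributions are:

- We prove (2) and its attention analogue. The main tool is a deviation bound for ridge regression with no logarithm of the dimension, either in the error or in the required sample size.
- We give a foldable compensator whose sampling error is proportional to the irreducible error, up to an exponentially small remainder.
- We prove matching lower bounds for every foldable compensator, and show that a logarithm returns when the mask may depend on the calibration sample.

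## 2 Related Work

### 2.1 Compensation and Random-Design Regression

**Pruning.** Linear reconstruction of removed neurons underlies spectral pruning (Suzuki et al., 2018) and pruning by interpolative decomposition (Chee et al., 2021). CORP adds a bilinear compensator for attention logits. For a fixed mask, fitting such a compensator is a misspecified regression problem. The predictor must be linear, since otherwise it cannot be folded.

**Deviation bounds.** Let $\kappa$ bound the statistical leverage. The closest analysis is that of Hsu, Kakade and Zhang (2014), which gives sharp bounds for ridge regression when $N\ge6\kappa(\log d_\lambda+\log(4/\delta))$. Here $d_\lambda\ge1$ is the effective dimension. Hsu and Sabato (2016) obtain an error proportional to the optimal loss by a median-of-means method. Both analyses use spectral approximation of the covariance.

**Bounds in expectation.** Leave-one-out arguments avoid spectral approximation (Zhang, 2003; Mourtada and Rosasco, 2022; Vaškevičius and Zhivotovskiy, 2023). Mourtada and Rosasco note two costs: such arguments generally give no deviation bound, and their own bias term can exceed the true ridge bias. Related results concern other estimators. Averaged SGD has exponentially decaying bias in expectation (Jain et al., 2018). Averaging predictors over sample prefixes turns leave-one-out bounds into tail bounds (Aden-Ali et al., 2023).

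| Analysis | Estimator | Guarantee | Order of required $N$ |
|---|---|---|---|
| Hsu, Kakade and Zhang | ridge | probability $1-\delta$ | $\kappa\log(d_\lambda/\delta)$ |
| Hsu and Sabato | median of least squares fits | probability $1-\delta$ | $\kappa\log\kappa\,\log(1/\delta)$ |
| Mourtada and Rosasco | ridge | expectation, well specified | $R^2/\lambda$ |
| This paper | ridge and selected ridge | probability $1-\delta$ | $\kappa\log(1/\delta)$ |

*Table 1: Sample requirements for bounded covariates. The last row is for the admissible ridge coefficients of Section 3.3.*

### 2.2 Positioning

For scalar outputs and $N\gtrsim\kappa\log(d_\lambda/\delta)$, the sampling terms of our ridge bound follow from Hsu, Kakade and Zhang. Our shift estimate is an elementary perturbation argument. To our knowledge, the new results are the linearization of ridge regression below that sample size, the resulting guarantees for both compensators, and the matching lower bounds.

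Several ingredients are borrowed. Proposition A.1 splits a random matrix into parts that raise, preserve and lower degree. This is the mechanism of Fock-space methods, used for matrix concentration by Bandeira et al. (2026). Proposition A.2 builds on on-average stability, as in Lei and Ying (2020). Algorithm 1 ends with a median-of-means tournament (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020). Rare points of high leverage appear in the lower bounds of Vaškevičius and Zhivotovskiy (2023).

## 3 Method

### 3.1 Motivation

Suppose the kept activation is uniform on the vectors $\pm Re_l$. The sample covariance is then singular until $N$ is of order $|S|\log|S|$, although only about an $e^{-N/|S|}$ fraction of the directions is missing. Spectral approximation asks for more than ridge regression needs, since the inverse covariance is applied to a single vector.

We expand that inverse in a Neumann series. Each term is a sum of functions of a few samples. On such functions the centered covariance contracts in mean square, and the inverse is bounded. These two estimates give exponential tails without a union bound over directions.

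### 3.2 Problem Setup and Notation

Fix kept indices $S$ and pruned indices $P$. The calibration samples are i.i.d. from $\mathcal D$, and $\mathcal D_t$ is the deployment distribution. Each input defines a linear map $\Phi$ and a target $T$. A compensator $\theta$ has errors
$$\mathcal E_c(\theta)=\mathbb E_{\mathcal D}\|T-\Phi\theta\|^2,\qquad \mathcal E_t(\theta)=\mathbb E_{\mathcal D_t}\|T-\Phi\theta\|^2,$$
with minima $J_c^\star$ and $J_t^\star$. Unmarked norms are Euclidean or Frobenius, and $\|v\|_A^2=\langle v,Av\rangle$. The letters $c,C$ denote positive absolute constants, and $\ell=\log(e/\delta)$.

**MLP.** Assume $\|x\|\le R$ under both distributions, and let $\mu$ be the calibration mean. Set
$$\Phi\theta=\theta\begin{bmatrix}x_S-\mu_S\\2R\end{bmatrix},\quad T=W_P(x_P-\mu_P),\quad D=|S|,\quad L=16R^2,\quad Y=4\|W_P\|_{\rm op}^2R^2.$$
The matrices $\theta$ parametrize all affine corrections computed from $x_S$. The mean $\mu$ only fixes coordinates for the analysis. Let $\Pi$ set the last column of $\theta$ to zero, so that the intercept is not penalized.

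**Attention.** Assume every column of $Q$ and $K$ has norm at most $R$ under both distributions. With $\theta=M$ and $\Pi=I$, set
$$\Phi\theta=Q_SMK_S^\top,\quad T=Q_PK_P^\top,\quad D=|S|^2,\quad L=2DR^4,\quad Y=|P|^2R^4.$$

**Conditioning and shift.** Let $G=\mathbb E_{\mathcal D}\Phi^\top\Phi$ and $h=\mathbb E_{\mathcal D}\Phi^\top T$, with test versions $G_t,h_t$. Assume $G\succeq\sigma I$, which for the MLP means $\Sigma_{SS}\succeq\sigma I$. Proposition B.1 also treats the weaker assumption of Zhang and Yang, which includes the ridge term. Define
$$\kappa=\frac L\sigma,\qquad \gamma=\max\left\{\|G^{-1/2}(G_t-G)G^{-1/2}\|_{\rm op},\ \frac{\|h_t-h\|_{G^{-1}}}{\sqrt Y}\right\}.$$
One always has $\kappa\ge2D$. The dimension enters our rates only through $\kappa$.

### 3.3 Closed-form Compensation

CORP's compensator, with the penalty measured against the averaged loss, is
$$\widehat\theta_\lambda\in\arg\min_\theta\ \frac1N\sum_{i=1}^N\|T_i-\Phi_i\theta\|^2+\lambda\|\Pi\theta\|^2.$$
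Put $c_0=10^{-5}$. Call $\lambda\in[0,\sigma]$ *admissible* if $\lambda\ge\sigma e^{-c_0N/\kappa}$ or $N\ge C\kappa\log(eD)$.

Let $N\ge C\kappa\ell$ and let $\lambda$ be admissible. With probability at least $1-\delta$, simultaneously for all $\mathcal D_t$,
$$\mathcal E_t(\widehat\theta_\lambda)\le J_t^\star+C\,\frac{\kappa\ell}{N}J_c^\star+CY\left[\Big(\frac{\kappa\ell}{N}\Big)^2+\frac{\lambda^2}{\sigma^2}+\min\{\gamma,\gamma^2\}\right].\tag{3}$$
This is Proposition B.3. The choice $\lambda=L/N$ is admissible, and its bias is absorbed by the first term in the bracket. It needs no knowledge of $\sigma$, $\delta$ or the shift.

### 3.4 Selected Compensation

The term $Y(\kappa\ell/N)^2$ accounts for a few samples with large residuals. Algorithm 1 removes it using at most $16\delta^{-1.4}$ ridge solves. The output is one of these solutions, so it folds into the weights as in CORP.

> **Algorithm 1: Selected ridge compensation**
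>
> 1. Set $b=\lceil\ell\rceil$. Form $2b$ fitting blocks and $2b$ validation blocks, all disjoint and of size $\lfloor N/(4b)\rfloor$.
> 2. For every set of $b$ fitting blocks, compute the ridge compensator on their union.
> 3. For candidates $\theta,\theta'$, let $\operatorname{med}(\theta,\theta')$ be a median, over validation blocks, of the average loss of $\theta$ minus that of $\theta'$.
> 4. Return a candidate $\widetilde\theta$ minimizing $\max_{\theta'}\operatorname{med}(\theta,\theta')$.

Under the conditions of (3), and with the same probability, Proposition B.4 gives
$$\mathcal E_t(\widetilde\theta)\le J_t^\star+C\,\frac{\kappa\ell}{N}J_c^\star+CY\left[\frac{\lambda^2}{\sigma^2}+\min\{\gamma,\gamma^2\}\right].\tag{4}$$
The smallest admissible $\lambda$ makes $\lambda^2/\sigma^2$ at most $e^{-2c_0N/\kappa}$, and zero once $N\ge C\kappa\log(eD)$.

## 4 Optimality

**Lower bound.** Fix either module, with $\kappa\ge512D$. Let $0\le J\le Y$, $0\le\gamma\le1$ and $\delta\le1/16$. Consider all pairs $(\mathcal D,\mathcal D_t)$ as in Section 3.2 with $J_c^\star\le J$ and shift at most $\gamma$. For every estimator $\theta$, possibly randomized, some such pair forces
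$$\mathcal E_t(\theta)-J_t^\star\ge c\left[J\min\Big\{1,\frac{\kappa\ell}{N}\Big\}+Y\gamma^2+Ye^{-384N/\kappa}\,\mathbf 1\Big\{N\le\frac{\kappa\log(D/3)}{384}\Big\}\right]\tag{5}$$
with probability at least $\delta$ (Proposition C.1). Thus every term of (4) is necessary, up to the constants in the exponent and in the threshold.

**Minimax rate.** Taking $J=Y$ removes the restriction on the irreducible error. Then (3) and (5) give the minimax excess error
$$\Theta\big(Y\min\{1,\ \kappa\ell/N+\gamma^2\}\big).$$
CORP with $\lambda=L/N$ attains it for $N\ge C\kappa\ell$. For smaller $N$, uncompensated pruning attains it, since its error is at most $Y$.

**Data-dependent masks.** CORP ranks channels on the sample that it also uses for compensation, whereas (1) and (3) fix the mask in advance. For the MLP, Proposition D.1 covers every ranking rule, with sampling term $Y\kappa\log(e\kappa/\delta)/N$. An example shows that this logarithm cannot be dropped for arbitrary rules.

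## 5 Conclusion

We determined the minimax calibration error of foldable compensation for MLP channels and attention logits. Ridge regression attains the worst-case rate from $\kappa\log(1/\delta)$ samples, up to a constant. Selecting among ridge solutions also adapts to the irreducible error.

**Limitations.** As in Zhang and Yang, the bounds concern one module, bounded activations and independent samples. They do not control the end-to-end task loss. The constants are not optimized. The lower bound assumes $\kappa\ge512D$ and $\gamma\le1$, and data-dependent masks are treated only for the MLP.

## Appendix A. Linearization Without Spectral Approximation

Let $z_1,\dots,z_N$ be i.i.d., and let $A_i$ be a fixed symmetric-matrix-valued function of $z_i$, with mean $A$. In this appendix we assume only
$$\alpha I\preceq A_i\preceq LI,\qquad A_i\preceq\kappa A,\qquad\alpha>0.$$
In particular $\kappa\ge1$. Put
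$$\widehat A=\frac1N\sum_iA_i,\qquad H=A^{-1/2}\widehat AA^{-1/2}=I+X,\qquad m=\frac N\kappa,\qquad\beta=\frac{L}{N\alpha}.$$

For a random vector $f$, write $\|f\|_{L^2}^2=\mathbb E\|f\|^2$. Let $\mathbb E_i$ average over $z_i$ alone, and let $\nabla_if=f-\mathbb E_if$. Let $\mathcal P_j$ consist of sums of square-integrable random vectors that each depend on at most $j$ samples.

The Hoeffding decomposition writes $f\in\mathcal P_j$ as an orthogonal sum $\sum_{|U|\le j}f_U$, with $\nabla_if=\sum_{U\ni i}f_U$. Hence $\nabla_i$ preserves $\mathcal P_j$, and
$$\sum_i\|\nabla_if\|_{L^2}^2\le j\|f\|_{L^2}^2\qquad(f\in\mathcal P_j).\tag{6}$$

**Proposition A.1 (contraction).** *If $1\le j\le m$ and $f\in\mathcal P_{j-1}$, then $Xf\in\mathcal P_j$ and $\|Xf\|_{L^2}\le3\sqrt{j/m}\,\|f\|_{L^2}$.*

**Proof.** Let $V_i=A^{-1/2}A_iA^{-1/2}/N$ and $Z_i=V_i-I/N$. Then $X=\sum_iZ_i$, so $g=Xf$ lies in $\mathcal P_j$. From $0\preceq V_i\preceq I/m$ and $\mathbb EV_i=I/N$ we get
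$$\|Z_i\|_{\rm op}\le1/m,\qquad\mathbb EZ_i^2\preceq I/(mN).$$
Since $\mathbb E_if$ is independent of $Z_i$, it follows that $\sum_i\|Z_i\mathbb E_if\|_{L^2}^2\le\|f\|_{L^2}^2/m$. The same holds for $g$. Also $\mathbb E\langle\mathbb E_ig,Z_i\mathbb E_if\rangle=0$. Therefore
$$\|g\|_{L^2}^2=\sum_i\mathbb E\big[\langle\nabla_ig,Z_i\mathbb E_if\rangle+\langle Z_i\mathbb E_ig,\nabla_if\rangle+\langle\nabla_ig,Z_i\nabla_if\rangle\big].$$
By Cauchy–Schwarz and (6), the right side is at most $(2\sqrt{j/m}+j/m)\|f\|_{L^2}\|g\|_{L^2}$. ∎

**Proposition A.2 (bounded inverse).** *For $f\in\mathcal P_j$,*
$$\|H^{-1}f\|_{L^2}\le6(j+1)(1+\beta)^2\|f\|_{L^2}.$$

**Proof.** Let $\Lambda$ be the best constant in this inequality. It is finite because $H\succeq(\alpha/L)I$. Cauchy–Schwarz gives
$$\mathbb E\langle w,\widehat A^{-1}w\rangle\le\Lambda\,\mathbb E\|w\|_{A^{-1}}^2\qquad(w\in\mathcal P_j).\tag{7}$$
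Fix $w\in\mathcal P_j$ with $\mathbb E\|w\|_{A^{-1}}^2=1$, and set $u=\widehat A^{-1}w$. Then $\mathbb E\|u\|_{\widehat A}^2\le\Lambda$. Moreover, $\Lambda^2$ is the supremum of $\mathbb E\|u\|_A^2$ over such $w$.

*Step 1 (population norm).* The vector $\mathbb E_iu$ is independent of $A_i$, so
$$\mathbb E\|u\|_A^2=\mathbb E\|\mathbb E_iu\|_{A_i}^2+\mathbb E\|\nabla_iu\|_A^2\le2\,\mathbb E\|u\|_{A_i}^2+3L\,\mathbb E\|\nabla_iu\|^2.$$
Averaging over $i$ gives
$$\mathbb E\|u\|_A^2\le2\Lambda+3\alpha\beta\sum_i\mathbb E\|\nabla_iu\|^2.\tag{8}$$

*Step 2 (remove one sample).* Let $F_i=(A_i-\alpha I)/N$ and $\widehat A_i=\widehat A-F_i$. The matrix $\widehat A_i$ does not depend on $z_i$, and
$$0\preceq F_i\preceq\alpha\beta I,\qquad\widehat A_i\succeq\alpha I,\qquad\widehat A\preceq(1+\beta)\widehat A_i.$$
The vector $u_i=\widehat A_i^{-1}\mathbb E_iw$ does not depend on $z_i$ either. Since $\mathbb E_i$ is an orthogonal projection, $\mathbb E\|\nabla_iu\|^2\le\mathbb E\|u-u_i\|^2$. The identity $u-u_i=\widehat A_i^{-1}(\nabla_iw-F_iu)$ yields
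$$\|u-u_i\|^2\le\frac{2(1+\beta)}{\alpha}\langle\nabla_iw,\widehat A^{-1}\nabla_iw\rangle+\frac{2\beta}{\alpha}\langle u,F_iu\rangle.$$

*Step 3 (solve for $\Lambda$).* Apply (7) to each $\nabla_iw$, apply (6) to $A^{-1/2}w$, and use $\sum_iF_i\preceq\widehat A$. This gives
$$\sum_i\mathbb E\|\nabla_iu\|^2\le\frac{2\Lambda}{\alpha}\big((1+\beta)j+\beta\big).$$
Substituting in (8) and taking the supremum over $w$,
$$\Lambda\le2+6\beta\big((1+\beta)j+\beta\big)\le6(j+1)(1+\beta)^2.\qquad∎$$

**Proposition A.3 (linearization).** *Let $j\ge5+2\log_2(1+\beta)$ be an integer, and suppose $m\ge576(j+1)$. For each $f\in\mathcal P_1$, with probability at least $1-2\cdot4^{-j}$,*
$$\|H^{-1}f-f\|\le12\sqrt{\frac{j+1}{m}}\ \max\{\|f\|,\|f\|_{L^2}\}.$$

**Proof.** Put $s=\|f\|_{L^2}$, $\eta=6\sqrt{(j+1)/m}\le1/4$ and $\Lambda=6(j+2)(1+\beta)^2$. We use the identity
$$H^{-1}f-f=\sum_{i=1}^{j-1}(-X)^if+H^{-1}(-X)^jf.$$

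*Step 1 (highest power).* Proposition A.1 gives $X^jf\in\mathcal P_{j+1}$ and $\|X^jf\|_{L^2}\le(\eta/2)^js$. By Proposition A.2 and Markov's inequality, with probability at least $1-2\cdot4^{-j}$,
$$\|X^jf\|\le\eta^js,\qquad\|H^{-1}X^jf\|\le\Lambda\eta^js.$$

*Step 2 (lower powers).* On this event, Hölder's inequality in an eigenbasis of $X$ gives, for $i\le j$,
$$\|X^if\|\le\|f\|^{1-i/j}\|X^jf\|^{i/j}\le\eta^i\max\{\|f\|,s\}.$$

*Step 3 (sum).* Since $(1+\beta)^2\le2^{j-5}$, we have $\Lambda\eta^{j-1}\le6(j+2)2^{-j-3}\le1/2$. The total is at most $(4/3+1/2)\,\eta\max\{\|f\|,s\}$. ∎

**Interpretation.** For ridge regression, $\alpha$ is comparable to $\lambda$, the whitened estimation error is $H^{-1}f$, and $f$ is a sample mean. The error therefore inherits the tails of a sample mean once
$$N\gtrsim\kappa\big[\ell+\log(1+L/(N\lambda))\big].$$
For $\lambda\ge L/N$ the second term is bounded, so $\log d_\lambda$ disappears from the sample requirement.

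## Appendix B. Upper Bounds

Both modules satisfy $\|T\|^2\le Y$, $\|\Phi\|_{\rm op}^2\le L/2$, and
$$(\lambda/4)I\preceq\Phi^\top\Phi+\lambda\Pi\preceq LI\qquad(0\le\lambda\le L/2).\tag{9}$$
Only the lower bound for the MLP needs comment. For a row $(v,a)$ of $\theta$, put $z=\langle v,x_S-\mu_S\rangle+2Ra$. Then $a^2\le z^2/(2R^2)+2\|v\|^2$, so $\lambda(\|v\|^2+a^2)\le4(z^2+\lambda\|v\|^2)$.

Write $A=G+\lambda\Pi$ and $\theta_\lambda=A^{-1}h$.

**Proposition B.1 (estimation error).** *In place of $G\succeq\sigma I$, assume only $A\succeq\sigma I$ with $\sigma\le L/2$. Let $\lambda$ be admissible and $N\ge C\kappa\ell$. With probability at least $1-\delta$,*
$$\|\widehat\theta_\lambda-\theta_\lambda\|_A^2\le C\left[\frac{\kappa\ell}{N}\mathcal E_c(\theta_\lambda)+\frac{\kappa\ell^2}{N^2}\big(Y+L\|\theta_\lambda\|^2\big)\right].$$

**Proof.** For later use, Steps 1 and 2 treat the ridge solution $\widehat\theta$ on any fixed $n$ of the samples, where $N/8\le n\le N$.

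*Step 1 (normal equations).* Set $A_i=\Phi_i^\top\Phi_i+\lambda\Pi$ and
$$\xi_i=A^{-1/2}\Phi_i^\top(T_i-\Phi_i\theta_\lambda),\qquad f=\frac1n\sum_i(\xi_i-\mathbb E\xi_i).$$
Because $\lambda\Pi\theta_\lambda=h-G\theta_\lambda$, the normal equations read $HA^{1/2}(\widehat\theta-\theta_\lambda)=f$. Moreover,
$$\mathbb E\|\xi_i\|^2\le\kappa\,\mathcal E_c(\theta_\lambda),\qquad\|\xi_i\|^2\le2\kappa\big(Y+L\|\theta_\lambda\|^2\big).\tag{10}$$

*Step 2 (invert $H$).* Let $m=n/\kappa$, which exceeds a large constant. We claim that, with probability at least $1-e^{-m/500}$,
$$\|\widehat\theta-\theta_\lambda\|_A\le2\max\{\|f\|,\|f\|_{L^2}\}.\tag{11}$$

Suppose first that $\lambda\ge\sigma e^{-c_0N/\kappa}$. By (9), Appendix A applies with $\alpha=\lambda/4$ and $\beta=4\sigma/(m\lambda)\le e^{8c_0m}$. For large $m$, the integer $j=\lfloor m/600\rfloor$ meets both conditions of Proposition A.3, and $2\cdot4^{-j}\le e^{-m/500}$. This gives (11).

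Otherwise $N\ge C\kappa\log(eD)$. The matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most $1/m$ whose mean is $I$. It states that the sum dominates $I/2$ except with probability $de^{-m/8}$. Here $d\le D+1$, since for the MLP $H$ acts identically on every row of $\theta$. This again gives (11).

*Step 3 (sample mean).* Consider $N$ independent centered vectors with norms at most $a$ and second moments at most $v$. With probability at least $1-\delta/2$, their average has norm at most $C(\sqrt{v\ell/N}+a\ell/N)$ (Pinelis, 1994). Apply this to $f$ with $n=N$, and use (10) and (11). ∎

**Interpretation.** For $0<\lambda\le L/4$ one may always take $\sigma=\lambda$, so no conditioning assumption is needed. Let $\mathcal F(\theta)=\mathcal E_c(\theta)+\lambda\|\Pi\theta\|^2$, and suppose $\eta=L\ell/(\lambda N)\le c$. Since $\Pi\theta_\lambda=\theta_\lambda$, the proposition gives
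$$\mathcal F(\widehat\theta_\lambda)\le(1+C\eta)\min\mathcal F+C\eta\,Y\ell/N.$$
This is a high-probability counterpart of the leave-one-out bounds of Section 2.

From now on $G\succeq\sigma I$. Put $\theta_c=G^{-1}h$ and
$$\mathcal R(\theta)=\mathcal E_c(\theta)-J_c^\star=\|\theta-\theta_c\|_G^2.$$
By Cauchy–Schwarz, $\|\theta_\lambda\|_A^2=\mathbb E\langle\Phi\theta_\lambda,T\rangle\le\|\theta_\lambda\|_A\sqrt Y$. Hence $\|\theta_\lambda\|_A^2\le Y$, and likewise $\|\theta_c\|_G^2\le Y$. Since $\theta_\lambda-\theta_c=-\lambda A^{-1}\Pi\theta_c$,
$$\|\theta_\lambda\|^2\le Y/\sigma,\qquad\mathcal R(\theta_\lambda)\le Y\lambda^2/\sigma^2.\tag{12}$$

**Proposition B.2 (shift).** *For every $\theta$,*
$$\mathcal E_t(\theta)\le J_t^\star+2(1+\gamma)\mathcal R(\theta)+40Y\min\{\gamma,\gamma^2\}.$$
*For attention, $\gamma\le\|G_t-G\|_{\rm op}/\sigma+\|h_t-h\|/\sqrt{\sigma Y}$. For the MLP, $\gamma\le\varepsilon+\nu+\nu^2$, where $\varepsilon=\|\Delta\Sigma\|_{\rm op}/\sigma$ and $\nu=\|\Delta\mu\|/\sqrt\sigma$.*

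**Proof.** *Step 1 (move the optimum).* Let $\theta_t$ minimize $\mathcal E_t$. Then
$$\mathcal E_t(\theta)-J_t^\star=\|\theta-\theta_t\|_{G_t}^2\le2(1+\gamma)\mathcal R(\theta)+2\|\theta_c-\theta_t\|_{G_t}^2.$$
The vector $G_t(\theta_t-\theta_c)=(h_t-h)-(G_t-G)\theta_c$ has $G^{-1}$-norm at most $2\gamma\sqrt Y$. If $\gamma\le1/2$, then $G_t\succeq G/2$, so $\|\theta_c-\theta_t\|_{G_t}^2\le8\gamma^2Y$.

If $\gamma>1/2$, use $\|\theta_t\|_{G_t}^2\le Y$ and $\|\theta_c\|_{G_t}^2\le(1+\gamma)Y$. The squared distance is then at most $(4+2\gamma)Y\le20Y\min\{\gamma,\gamma^2\}$.

*Step 2 (bound $\gamma$).* The attention case is immediate. For the MLP, write $\Delta=\Delta\mu$. On each row of $\theta$, $G$ acts as $\operatorname{diag}(\Sigma_{SS},4R^2)$, and
$$G_t-G=\begin{bmatrix}\Delta\Sigma_{SS}+\Delta_S\Delta_S^\top&2R\Delta_S\\2R\Delta_S^\top&0\end{bmatrix},\qquad h_t-h=W_P\big[\Delta\Sigma_{PS}+\Delta_P\Delta_S^\top,\ 2R\Delta_P\big].$$
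After whitening, the first has operator norm at most $\varepsilon+\nu^2+\nu$. The second has Frobenius norm at most $\|W_P\|_{\rm op}\sqrt{D\sigma}\,(\varepsilon+\nu^2+\nu)$. Finally, $D\sigma\le\operatorname{tr}\Sigma_{SS}\le R^2$. ∎

**Proposition B.3 (calibration–test bound).** *If $\lambda$ is admissible and $N\ge C\kappa\ell$, then with probability at least $1-\delta$, inequality (3) holds for all $\mathcal D_t$. In particular, (2) holds.*

**Proof.** Proposition B.1, (12) and $G\preceq A$ give
$$\mathcal R(\widehat\theta_\lambda)\le C\left[\frac{\kappa\ell}{N}J_c^\star+Y\Big(\frac{\kappa\ell}{N}\Big)^2+Y\frac{\lambda^2}{\sigma^2}\right].$$
The right side is at most $CY$, so $\gamma\mathcal R(\widehat\theta_\lambda)\le\mathcal R(\widehat\theta_\lambda)+CY\min\{\gamma,\gamma^2\}$. Proposition B.2 now gives (3).

For (2), take $\lambda=L/N$, and use $J_c^\star\le Y$ and $\min\{\gamma,\gamma^2\}\le C(\varepsilon^2+\nu^2)$. ∎

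**Proposition B.4 (selected compensation).** *Under the same conditions, with probability at least $1-\delta$, inequality (4) holds for all $\mathcal D_t$.*

**Proof.** Let $n_0=\lfloor N/(4b)\rfloor\ge N/(8b)$ be the block size. There are at most $4^b$ candidates, each fitted on at least $N/8$ samples.

*Step 1 (one candidate is good).* By a union bound, (11) holds for all candidates except with probability $4^be^{-N/(4000\kappa)}\le\delta/2$.

Put $v=\kappa\mathcal E_c(\theta_\lambda)/n_0$. Call a fitting block bad if its average of $\xi_i-\mathbb E\xi_i$ has norm above $10\sqrt v$. By (10), this has probability at most $1/100$. The probability of at least $b$ bad blocks is therefore at most $4^b100^{-b}\le\delta/25$.

Outside these events, some candidate $\theta^\circ$ uses no bad block, and (11) gives $\|\theta^\circ-\theta_\lambda\|_A\le20\sqrt v$. By (12),
$$\mathcal R(\theta^\circ)\le C\big(\kappa\ell J_c^\star/N+Y\lambda^2/\sigma^2\big).$$

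*Step 2 (comparisons are accurate).* Condition on the fitting blocks. For candidates $\theta,\theta'$, put $r=\mathcal R(\theta)+\mathcal R(\theta')$ and
$$Z=\|T-\Phi\theta\|^2-\|T-\Phi\theta'\|^2.$$
Then $\mathbb EZ=\mathcal R(\theta)-\mathcal R(\theta')$. Since $\|\Phi(\theta-\theta')\|^2\le2\kappa r$, we have $\mathbb EZ^2\le4\kappa r(2J_c^\star+r)$.

A block average misses $\mathbb EZ$ by more than $20\sqrt{\mathbb EZ^2/n_0}$ with probability at most $1/400$. A median can do so only if $b$ blocks do. Over all pairs, this has probability at most $16^b4^b400^{-b}\le\delta/4$. As $\kappa/n_0$ is small, all pairs otherwise satisfy
$$|\operatorname{med}(\theta,\theta')-\mathbb EZ|\le r/4+\rho,\qquad\rho=C\kappa J_c^\star/n_0.$$

*Step 3 (selection).* By the definition of $\widetilde\theta$,
$$\tfrac34\mathcal R(\widetilde\theta)-\tfrac54\mathcal R(\theta^\circ)-\rho\le\operatorname{med}(\widetilde\theta,\theta^\circ)\le\max_{\theta'}\operatorname{med}(\theta^\circ,\theta')\le\tfrac54\mathcal R(\theta^\circ)+\rho.$$
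Thus $\mathcal R(\widetilde\theta)\le4\mathcal R(\theta^\circ)+3\rho$. Apply Proposition B.2 as in the previous proof. ∎

## Appendix C. Lower Bounds

**Proposition C.1 (minimax lower bound).** *Under the conditions of Section 4, for every estimator there is a pair of distributions in the class for which (5) holds with probability at least $\delta$.*

**Proof.** It suffices to force each of the three terms separately. Put $L_0=L/32$, $Y_0=Y/8$ and $q=\sigma/L_0=32/\kappa\le1/(16D)$.

*Step 1 (embed a scalar regression).* We use distributions of $(a,y)\in\mathbb R^D\times\mathbb R$ with $\|a\|^2\le L_0$ and $y^2\le Y_0$, where $a$ has at most two nonzero entries. For attention, $a$ is viewed as an $|S|\times|S|$ matrix, and its nonzero entries lie in one column $a_{:,l}$.

For the MLP, let $v$ be a top right singular vector of $W_P$. Take $x=\pm(a,\ yv/\|W_P\|_{\rm op})$ with an independent uniform sign. Then $\|x\|\le R$ and $\mathbb Ex=0$. Projecting the output on the corresponding left singular vector maps each compensator to a vector $\vartheta$ whose loss $\mathbb E(y-\langle\vartheta,a\rangle)^2$ is no larger. The two optimal losses agree.

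For attention, let $U$ be the orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/|S|}$ in absolute value. With $r=R\sqrt{|S|/2}$, give the first token the rows
$$Q_S=(Ua_{:,l})^\top/r,\quad K_S=r(Ue_l)^\top,\quad Q_P=\frac{y}{|P|R}\mathbf 1^\top,\quad K_P=R\mathbf 1^\top,$$
and set all other tokens to zero. All entries are at most $R$ in absolute value, and the loss is $(y-\langle U^\top MU,a\rangle)^2$.

Both embeddings preserve the conditioning assumption and the shift, so we work with the scalar problem. To *pad* coordinate $l$ means to give the point $(\sqrt{2D\sigma}\,e_l,0)$ probability $1/(2D)$. Unassigned probability goes to $(0,0)$.

*Step 2 (a one-parameter family).* Fix $y$. For $\tau\in[0,2]$, let $P_\tau$ pad coordinates $2,\dots,D$ and put
$$\text{mass }\tfrac14\text{ on }(2\sqrt\sigma\,e_1,\ y),\qquad\text{mass }\tau q\text{ on }(\sqrt{L_0}\,e_1,\ 0).$$
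Then $G=\sigma\operatorname{diag}(1+\tau,1,\dots,1)$, and $h$ does not depend on $\tau$. The optimal first coefficient is $y/(2\sqrt\sigma(1+\tau))$. The optimal loss is at most $y^2/4$, and is zero at $\tau=0$.

The optimal coefficients for $\tau$ and $\tau'$ differ by at least $|y||\tau-\tau'|/(18\sqrt\sigma)$. Hence every $\vartheta$ has excess loss at least
$$y^2(\tau-\tau')^2/1296\tag{13}$$
under one of $P_\tau,P_{\tau'}$.

*Step 3 (sampling term).* Take $y^2=J/8$ and $\mathcal D=\mathcal D_t\in\{P_1,P_{1+s}\}$, where
$$s^2=\min\Big\{1,\ \frac{\log(1/(4\delta))}{2qN}\Big\}.$$
The atom $(0,0)$ has mass at least $q$, so $\mathrm{KL}(P_{1+s}\|P_1)\le\chi^2(P_{1+s}\|P_1)\le2s^2q$.

The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. For $N$ samples this is at least $2\delta$. By (13), one of the two distributions forces excess at least $cJ\min\{1,\kappa\ell/N\}$ with probability at least $\delta$.

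*Step 4 (shift term).* Take $y^2=Y_0$, $\mathcal D=P_0$ and $\mathcal D_t\in\{P_0,P_\gamma\}$. Then $J_c^\star=0$ and the shift is at most $\gamma$. The calibration data have the same law in both cases. By (13), one case has excess at least $cY\gamma^2$ with probability at least $1/2$.

*Step 5 (unseen directions).* Suppose $N\le\kappa\log(D/3)/384$, so that $D>3$. Choose $k=\lceil D/3\rceil$ disjoint coordinate pairs, each within one column in the attention case. Pad the other coordinates. For each pair $(u,u')$ of basis vectors, draw an independent uniform sign $\omega$ and put
$$\text{mass }\tfrac1{4k}\text{ on }\big(\sqrt{12\sigma k}\,u,\ \sqrt{Y_0}\big),\qquad\text{mass }6q\text{ on }\big(\sqrt{L_0/2}\,(u+\omega u'),\ 0\big).$$
The condition $\kappa\ge512D$ keeps these points within the bounds of Step 1 and the total mass at most one. Let $\mathcal D_t=\mathcal D$. On each pair,
$$G=3\sigma\begin{bmatrix}2&\omega\\\omega&1\end{bmatrix}\succeq\sigma I,$$
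and the coefficients $\sqrt{Y_0/(12\sigma k)}\,(u-\omega u')$ give zero loss.

Let $V$ count the pairs whose second atom is absent from the sample. Then
$$\mathbb EV=k(1-6q)^N\ge ke^{-384N/\kappa}\ge1.$$
Since $1-12q\le(1-6q)^2$, we also have $\mathbb EV^2\le\mathbb EV+(\mathbb EV)^2$. The Paley–Zygmund inequality gives $\Pr(V\ge\mathbb EV/2)\ge1/8$.

Given the sample, the signs of these $V$ pairs remain independent and uniform. For each pair, at least one sign makes the error in the coefficient of $u'$ contribute $Y_0/(12k)$ or more to the excess. With conditional probability at least $1/2$, this happens for at least $V/2$ pairs. Thus, with probability at least $1/16$, the excess is at least $Y_0e^{-384N/\kappa}/48$. The same holds for some fixed choice of signs. ∎

**Interpretation.** The hard instances contain rare, large activations of a kept channel. They also show why $C_2$ in (1) must depend on $R$ and $\sigma$. Calibrate on $P_1$ and deploy on $P_0$, with $y^2=Y_0$. Then $J_t^\star=0$ and $\|\Delta\Sigma\|_{\rm op}=\sigma$. For every $\lambda\ge0$, the limiting ridge coefficient as $N\to\infty$ is at most half the test optimum. Its test error is therefore at least $Y_0/16$, however small $\sigma$ is.

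## Appendix D. Data-Dependent Masks

**Proposition D.1 (all masks at once).** *For the MLP, let $\ell'=\log(e\kappa/\delta)$, $N\ge C\kappa\ell'$ and $\lambda\in[0,\sigma]$. With probability at least $1-\delta$, every mask with $\Sigma_{SS}\succeq\sigma I$ and every $\mathcal D_t$ satisfy*
$$\mathcal E_t(\widehat\theta_\lambda)\le J_t^\star+CY\big[\kappa\ell'/N+\lambda^2/\sigma^2+\min\{\gamma,\gamma^2\}\big].$$

**Proof.** *Step 1 (one event).* We may assume $\sigma\le R^2$. Let $\psi=(x-\mu,2R)$, $\Gamma=\mathbb E\psi\psi^\top$ and $w=(\Gamma+\sigma I)^{-1/2}\psi$, so that $\|w\|^2\le\kappa$. Let $E$ be the sample average of $ww^\top-\mathbb Eww^\top$.

We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Consider independent centered symmetric matrices of norm at most $a$, with total variance dominated by $V$, and put $v=\|V\|_{\rm op}$. For $s\ge\sqrt v+a/3$, their sum has norm at least $s$ with probability at most
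$$8\,(\operatorname{tr}V/v)\exp\big(-s^2/(2v+2as/3)\big).$$
Take $a=\kappa$ and $V=N\kappa\,\mathbb Eww^\top$. The matrix $\mathbb Eww^\top$ has norm in $[4/5,1]$ and trace at most $\kappa$. Hence, with probability at least $1-\delta$,
$$\eta:=\|E\|_{\rm op}\le C\sqrt{\kappa\ell'/N}\le1/4.$$

*Step 2 (restrict to a mask).* The matrix $G$ is a principal block of $\Gamma$, and $G+\sigma I\preceq2G$. The empirical moments $\widehat G,\widehat h$ therefore satisfy $\|G^{-1/2}(\widehat G-G)G^{-1/2}\|_{\rm op}\le2\eta$.

Likewise, $(\widehat h-h)G^{-1/2}$ is the product of $W_P[(\Gamma+\sigma I)^{1/2}]_{P,:}$ and a matrix of rank at most $D+1$ and norm at most $\sqrt2\,\eta$. The largest $D+1$ eigenvalues of $\Sigma_{PP}+\sigma I$ sum to at most $3R^2$. Thus $\|\widehat h-h\|_{G^{-1}}^2\le2\eta^2Y$.

Finally, $\widehat G\succeq G/2$ and
$$(\widehat G+\lambda\Pi)(\widehat\theta_\lambda-\theta_c)=(\widehat h-h)-(\widehat G-G)\theta_c-\lambda\Pi\theta_c.$$
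It follows that $\mathcal R(\widehat\theta_\lambda)\le CY(\eta^2+\lambda^2/\sigma^2)$. Apply Proposition B.2. ∎

**Interpretation.** The logarithm is needed for a guarantee over all masks. In the notation of Appendix C, take $k=\lfloor\kappa/128\rfloor$ candidate channels and one further channel, with $W=(0,\dots,0,1)$. Let $x=\pm(2\sqrt\sigma\,\mathbf 1,\sqrt{Y_0})$ with probability $1/4$. For each $l\le k$, let $x=\pm(\sqrt{L_0}\,e_l,0)$ with probability $q$. Otherwise let $x=0$. Every singleton mask $\{l\}$ then faces the problem $P_1$.

Let $\kappa\to\infty$, with $N=\lfloor\kappa\log\kappa/100\rfloor$ and $\lambda=L/N$. The expected number of channels whose rare activation is absent is at least $k\kappa^{-0.64}\to\infty$. By the second-moment bound of Step 5 in Appendix C, such a channel exists with probability tending to one. Keeping that channel gives a ridge coefficient asymptotically twice the optimal one. Its excess error is at least $cY$, although $\kappa/N\to0$.
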